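\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{terminology}[theorem]{Terminology}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\rr}{\mathfrak{r}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\hh}{\mathsf{h}}
\DeclareMathOperator{\Ch}{Ch}
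\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Li}{Li}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\Spec}{Spec}

\title[Functions that only complex networks compute]{Hierarchical functions that only complex networks can compute, and a problem of Legendre}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Functions computed by a network of smooth nodes with few inputs satisfy algebraic partial differential equations. These equations cannot tell real nodes from complex ones. We construct an obstruction that can, and that applies to networks of every depth and width. Our main application is Legendre's elliptic integral of the third kind $\Pi(\varphi,\nu,m)$. By a formula of Jacobi it is a superposition of holomorphic functions of two variables. We prove that it is locally a finite superposition of smooth \emph{real} functions of two variables if and only if $\nu(\nu-m)(\nu-1)>0$. This answers in the negative the question, going back to Legendre, of whether the integrals with circular parameter can be reduced to real functions of two arguments. We also prove that the real parts of the Gamma function, the zeta function, the error function and the dilogarithm, each computed by two complex neurons, are computed by no real network with smooth activation functions. Finally, we answer a question of Filom, Kording and Farhoodi on the need for differential inequalities. The proofs combine differential algebra with the Hodge theory of fundamental groups.
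\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Motivation}
Which functions can a neural network compute exactly? Filom, Kording and Farhoodi \cite{FKF} showed that the smooth functions computed by a fixed architecture satisfy algebraic PDEs, provided that the nodes have fewer inputs than the network or are of the form $\mathbf y\mapsto\sigma(\langle\mathbf w,\mathbf y\rangle)$. For one small network of the second kind they also found a differential \emph{inequality}, which separates the wave equation from Laplace's equation \cite[\S3.2]{FKF}. They asked what role inequalities play in general, and whether they can be avoided for networks of the first kind \cite[\S7, (2)]{FKF}.

An inequality attached to one architecture might be a minor matter, since a function that violates it could be computed by a larger network. This article shows that there are inequalities which no enlargement of the network removes.

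\begin{example}\label{ex:harmonic}
Let $f$ be holomorphic and $z=x+\ii y$. Then
$$\re f(z)=\tfrac12f(x+\ii y)+\tfrac12\bar f(x-\ii y)$$
is computed by two hidden neurons with complex weights. A larger real network often computes it too. For instance $\re e^z=e^x\cos y$, and products reduce to sums and squares through $4ab=(a+b)^2-(a-b)^2$. Such networks can be far from obvious. For $\im z>0$, Kummer's formula (see \cite{Zag}) states that
\begin{equation}\label{kummer}
\im\Li_2(z)+\arg(1-z)\log|z|=L(\alpha)+L(\beta)+L(\gamma),
\end{equation}
where $\alpha,\beta,\gamma$ are the angles of the triangle with vertices $0,1,z$, and $L(\alpha)=-\int_0^\alpha\log|2\sin t|\,\dd t$. So $\im\Li_2$ is built from real univariate functions and addition. We shall see that $\re\Li_2$ is not.
\end{example}

\begin{example}\label{ex:legendre}
The elliptic integral of the third kind
$$
\Pi(\varphi,\nu,m)=\int_0^\varphi\frac{\dd t}{(1-\nu\sin^2t)\sqrt{1-m\sin^2t}}
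$$
is real analytic on the connected domain
$$\mathcal D=\{0<\varphi<\pi/2,\ \ 0<m<1,\ \ \nu\sin^2\varphi<1\}.$$
Put $\Delta=\nu(\nu-m)(\nu-1)$. The parameter $\nu$ is classically called \emph{hyperbolic} (or logarithmic) if $\Delta>0$ and \emph{circular} if $\Delta<0$. Write $u=\Pi(\varphi,0,m)$ and $\nu=m\sn^2w$. When $\Delta\ne0$, Jacobi's formula \cite[\S22.74]{WW} reads
\begin{equation}\label{jacobi}
\Pi=u+\frac{\sn w}{\operatorname{cn}w\operatorname{dn}w}\left(u\,\frac{\Theta'(w)}{\Theta(w)}+\frac12\log\frac{\Theta(u-w)}{\Theta(u+w)}\right).
\end{equation}
Every special function on the right depends on one argument and on $m$. Thus a function of three variables has been reduced to tables of double entry, as long as $w$ is real. For a circular parameter $w$ is not real, and $\Theta(u+w)$ depends on three real quantities again. Legendre raised the question of a real reduction for this case in his correspondence with Jacobi of 1828--29 \cite{LJ}. We prove that there is none.
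\end{example}

\subsection{Statements of main results}

\begin{terminology}
\leavevmode
\begin{itemize}
\item A smooth function is a \textbf{real superposition of arity $q$} at $\pp\in\R^n$ if its germ at $\pp$ is obtained from the coordinates by finitely many additions and substitutions into germs of real $C^\infty$ functions of at most $q$ variables. There is no bound on depth or width. Arity one covers all networks with nodes $\sigma(\langle\mathbf w,\mathbf y\rangle)$, where each node has its own smooth $\sigma$.
\item A real analytic function is a \textbf{complex superposition of arity $q$} at $\pp$ if its holomorphic extension is obtained in the same way from holomorphic germs.
\item A holomorphic germ $f(z_1,\dots,z_q)$ is \textbf{hypertranscendental} if $f$ and all its partial derivatives are algebraically independent over $\C(z_1,\dots,z_q)$.
\end{itemize}
\end{terminology}

\begin{theorem}\label{main}
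Let $\pp=(\varphi_0,\nu_0,m_0)\in\mathcal D$.
\begin{enumerate}[\rm(a)]
\item $\Pi(\varphi,\nu,m)$ is a real superposition of arity two at $\pp$ if and only if $\Delta(\pp)>0$.
\item $\Pi(\varphi,\nu,m_0)$ is a real superposition of arity one at $(\varphi_0,\nu_0)$ if and only if $\Delta(\pp)>0$.
\item Both functions are complex superpositions of these arities whenever $\Delta(\pp)\neq0$.
\end{enumerate}
\end{theorem}

By analytic continuation, the germs of $\Pi$ at any two points of $\mathcal D$ satisfy exactly the same algebraic PDEs. Hence:

\begin{corollary}
The set of all algebraic PDEs satisfied by a real analytic germ of three variables does not determine whether it is a real superposition of arity two. The same holds for two variables and arity one.
\end{corollary}

\begin{theorem}\label{harmonic}
Let $f$ be a holomorphic germ of the Gamma function, the Riemann zeta function, the error function or the dilogarithm. Then the germ $\re f(x+\ii y)$ is not a real superposition of arity one.
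\end{theorem}

A holomorphic node with $q$ inputs can be replaced by two real nodes with $2q$ inputs. The simplest form of our method shows that this doubling cannot be avoided, however many nodes are used.

\begin{theorem}\label{doubling}
If $f(z_1,\dots,z_q)$ is hypertranscendental, then $\re f$ is a complex superposition of arity $q$ but not a real superposition of arity $2q-1$.
\end{theorem}

The same argument answers the question from \cite{FKF} in its original form. Example \ref{ex:tree} gives a binary tree with three distinct inputs whose functions cannot be characterized by PDEs and non-vanishing conditions alone.

\subsection{Related work}
Continuous nodes can compute every continuous function on a cube \cite{Kolm}, so some regularity must be assumed. For smooth nodes, the classical obstructions count parameters. They include Hilbert's count of Taylor coefficients, Ostrowski's theorem on $\sum x^n/n^s$ \cite{Ost} and Vitushkin's theorem on functions of finite smoothness \cite{Vit}. Differential equations for particular architectures were derived by Buck \cite{Buck} and in \cite{FKF}.

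Complex superpositions are the subject of Beloshapka's theory of analytic complexity \cite{Bel07}. Stepanova \cite{Ste} found differentially algebraic functions of infinite analytic complexity, and \cite{Bel26} treats solutions of linear systems with constant coefficients. An argument that also applies to holomorphic nodes cannot prove our theorems, because all our functions are small complex superpositions. To our knowledge, no complex superposition was previously known not to be a real superposition of the same arity. The closest result of this type is Bianconi's theorem \cite{Bia} that holomorphic functions definable from the real exponential are algebraic. It concerns one fixed real function, whereas we allow all of them.

Several of our tools have a history. The use of K\"ahler forms that are invariant under derivations follows Ax \cite{Ax}, and our Lie algebra $\g$ is in the spirit of nonlinear differential Galois theory \cite{Mal}. The last step of Lemma \ref{nilpotent}(ii) is the dual of a known commutator argument for subdirect products that surject onto pairs of factors \cite{BM}. That lemma is related to the theorem of Fazoli and Pereira \cite{FP} that abelian relations of webs on projective varieties are Liouvillian. Their webs are algebraic, while our inner functions are arbitrary. The Hodge theory that we need is due to Hain and Zucker \cite{Hain,HZ}.

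\subsection{Outline of the paper}
In \S\ref{constraints} we derive three constraints that hold for all architectures. The first is linear. The second says that, in the plane, relations between different nodes are governed by nilpotent Lie algebras. The third uses the reality of the nodes to produce a relation between periods. In \S\ref{toy} each constraint is put to work, which proves Theorems \ref{harmonic} and \ref{doubling}. Theorem \ref{main} is proved in \S\ref{elliptic}. After concluding remarks in \S\S\ref{conclusion}--\ref{future}, Appendix \ref{proofs} proves four technical lemmas. Appendix \ref{background} states the standard facts (B1)--(B4) quoted in the text.

\section{Constraints common to all architectures}\label{constraints}

\subsection{A linear constraint}
Fix $n\ge2$ and $\pp\in\R^n$. We replace each smooth germ by its Taylor series, viewed in the fraction field $\RR$ of $\R[[\mathbf x-\pp]]$. Elements of $\RR$ are called \emph{real}. Let $\UU$ be a differential closure of $\RR(\ii)$ for the derivations $\partial_j=\partial/\partial x_j$. Its field of constants is $\C$ by (B1). Let $\TT=\bigoplus_j\UU\partial_j$ be the space of vector fields, and let $D=\UU[\partial_1,\dots,\partial_n]$ be the ring of differential operators.

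From now on, the differential $\dd v$ of an element $v\in\UU$ is its \emph{K\"ahler} differential. Elements have $\UU$-linearly independent differentials in $\Omega_{\UU/\C}$ exactly when they are algebraically independent. The forms
$$\dd'v=\dd v-\sum_j(\partial_jv)\,\dd x_j$$
span the space $N\subset\Omega_{\UU/\C}$ of forms that vanish on $\TT$. The map $\dd'\colon\UU\to N$ is the universal derivation over $\C(\mathbf x)$, so it kills algebraic functions. On $N$, the Lie derivative along $Z\in\TT$ is $\UU$-linear in $Z$. It makes $N$ a $D$-module with $\partial_j\dd'v=\dd'\partial_jv$.

Let $\g$ be the complex Lie algebra of derivations of $\UU$ that kill $\C(\mathbf x)$ and commute with all $\partial_j$. The pairing $(\dd'v)(\delta)=\delta v$ identifies $\g$ with $\Hom_D(N,\UU)$.

\begin{lemma}\label{duality}
\leavevmode
\begin{enumerate}[\rm(i)]
\item $\UU$ is an injective $D$-module, and the $D$-linear maps into $\UU$ separate the elements of any $D$-module. The annihilators of two submodules among these maps satisfy $(S\cap S')^\perp=S^\perp+S'^\perp$.
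\item Let $D'\subset D$ be generated by $\UU$ and some of the $\partial_j$. A $D'$-module of finite dimension over $\UU$ has a basis killed by these $\partial_j$.
\end{enumerate}
\end{lemma}

Call a tuple $u=(u_1,\dots,u_q)$ in $\UU$ \emph{free} if its gradients are linearly independent over $\UU$. The empty tuple is allowed. The field of ``functions of $u$'' and its space of forms are
$$\UU_u=\{v\in\UU:\nabla v\in\operatorname{Span}(\nabla u_1,\dots,\nabla u_q)\},\qquad N_u=N\cap\UU\,\dd\UU_u.$$

\begin{lemma}\label{foliation}
Let $u$ be a free tuple.
\begin{enumerate}[\rm(i)]
\item $N_u$ is a submodule. It is spanned by elements killed by all $Z\in\TT$ with $Zu=0$.
\item $N_u^\perp$ is an ideal of $\g$.
\item If the concatenation $(\mu,u,w)$ of three tuples is free, then $N_{(\mu,u)}\cap N_{(\mu,w)}=N_\mu$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix \ref{proofs}. The next proposition is the only place where a network is used. In it, $\Ch$ denotes the characteristic variety (B2).

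\begin{proposition}\label{linear}
If $F$ is a real superposition of arity $n-1$ at $\pp$, then $\dd'F$ lies in a finite sum of modules $N_u$, where each $u$ is a real free $(n-1)$-tuple. Consequently $\Ch(D\,\dd'F)$ lies in a finite union of hyperplanes of $\UU^n$ defined over $\RR$.
\end{proposition}

\begin{proof}
We have $\dd'x_j=0$, and $\dd'$ is additive. Consider a node $v=f(v_1,\dots,v_q)$ with $q<n$, and let $f_j$ be the partial derivatives of $f$ evaluated at its inputs. Take a maximal free subtuple of the inputs and complete it with coordinates to a free $(n-1)$-tuple $u$. By the chain rule $v,v_1,\dots,v_q\in\UU_u$, and
$$\dd'v-\sum_jf_j\,\dd'v_j=\dd v-\sum_jf_j\,\dd v_j\in N_u.$$
The first assertion follows by induction on the nodes. Each $u$ is killed by a non-zero vector field with real coefficients, so the second follows from Lemma \ref{foliation}(i) and (B2).
\end{proof}

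\subsection{A nilpotence constraint}\label{planar}
We now work in one of two settings.
\begin{itemize}
\item \emph{No parameter:} $n=2$, the coordinates are $(x,y)$, and $\mu$ is the empty tuple.
\item \emph{One parameter:} $n=3$, the coordinates are $(x,y,m)$, and $\mu=(m)$.
\end{itemize}
In both, $k=\UU_\mu$ is the field of elements killed by $\partial_x$ and $\partial_y$, and we take K\"ahler forms over $k$. The image of $N$ in $\Omega_{\UU/k}$ is $M=N/N_\mu$. It consists of the forms that vanish on $\partial_x$ and $\partial_y$.

Let $u_1,\dots,u_d\in\UU$ be such that the vector fields $Z_i=(\partial_yu_i)\partial_x-(\partial_xu_i)\partial_y$ are non-zero and pairwise non-proportional. Put
$$\UU_i=\UU_{(\mu,u_i)}=\ker Z_i,\qquad M_i=N_{(\mu,u_i)}/N_\mu=M\cap\UU\,\dd\UU_i.$$
By Lemma \ref{foliation}(iii), $M_i\cap M_j=0$ for $i\ne j$. Proportional vector fields give the same $M_i$, so non-proportionality can always be arranged by discarding repetitions.

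A form $\theta\in M$ is \emph{basic} if $\partial_x\theta=\partial_y\theta=0$. By Cartan's formula, this means that $\dd\theta\in\Lambda^2_\UU M$. Basic forms make up a $k$-vector space $V$. Differentiating a shortest linear relation shows that $\UU\otimes_kV\to M$ is injective. Define an increasing sequence of subspaces by
$$V^0=0,\qquad V^{j+1}=\{\theta\in V:\dd\theta\in\Lambda^2_kV^j\},\qquad V^\infty=\bigcup_jV^j.$$
The forms in $V^\infty$ are called \emph{nilpotent}. Put $V_i=V\cap M_i$ and $V_i^\infty=V^\infty\cap M_i$.

\begin{lemma}\label{nilpotent}
\leavevmode
\begin{enumerate}[\rm(i)]
\item We have $V_i\subset\Omega_{\UU_i/k}$, $\dd V\subset\Lambda^2_kV$ and $\dd V_i\subset\Lambda^2_kV_i$.
\item Let $V_0\subset V^\infty$ be finite-dimensional, and put
$$W_i=M_i\cap\Big(\UU V_0+\sum_{j\ne i}M_j\Big).$$
Then $W_i$ is spanned by basic forms, and all its basic forms are nilpotent.
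\item If $\kappa\in V^\infty$ lies in $\sum_iM_i$, then $\dd\kappa\in\sum_i\Lambda_k^2V_i^\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $\theta\in V_i$ as $\sum c_l\,\dd v_l$, with $v_l\in\UU_i$ algebraically independent over $k$. Then $0=Z_i\theta=\sum(Z_ic_l)\,\dd v_l$, so $c_l\in\UU_i$.

For $\theta\in V$, let $S$ be the space of contractions of $\dd\theta$ with all $k$-derivations of $\UU$. It is a finite-dimensional subspace of $M$ with $\dd\theta\in\Lambda^2_\UU S$, and it lies in $M_i$ if $\theta\in V_i$. Since $\partial_x$ and $\partial_y$ kill $\dd\theta$, they preserve $S$. By Lemma \ref{duality}(ii), $S$ has a basis of basic forms. The coefficients of $\dd\theta$ in this basis lie in $k$.

(ii) Let $\omega\in W_i$ and $D'=\UU[\partial_x,\partial_y]$. By Lemma \ref{foliation}(i), $\Ch(D'\omega)$ lies in the line defined by $Z_i$. It also lies in the union of the origin and the lines defined by the $Z_j$ with $j\neq i$. Hence it lies in $\{0\}$, and $D'\omega$ is finite-dimensional. By Lemma \ref{duality}(ii), $W_i$ is spanned by basic forms.

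Let $\theta\in W_i$ be basic, and write $\theta=\omega_0+\sum_{j\ne i}\omega_j$ with $\omega_0\in\UU V_0$ and $\omega_j\in M_j$. Then $\omega_j\in W_j\subset\UU V_j$, so this is an identity in $\UU\otimes_kV$. Applying a $k$-linear retraction $\UU\to k$ gives $\theta\in V_0+\sum_{j\ne i}V_j$.

Regard $\dd$ as a map $V\to V\otimes_kV$. Define $\dd_r\colon V\to V^{\otimes r}$ by $\dd_1=\mathrm{id}$ and $\dd_{r+1}=(\mathrm{id}\otimes\dd_r)\dd$. By antisymmetry and induction, $\ker\dd_{r+1}=V^r$. Take $r\ge d$ so large that $\dd_rV_0=0$. Then
$$\dd_r\theta\in V_i^{\otimes r}\cap\sum_{j\ne i}V_j^{\otimes r},$$
where $1\le j\le d$. For each $j\ne i$, reduce the $j$th tensor factor modulo $V_j$. This map kills the sum on the right. It is injective on $V_i^{\otimes r}$, because $V_i\cap V_j=0$. Thus $\dd_r\theta=0$.

(iii) Take $V_0=k\kappa$ in (ii). If $\kappa=\sum\omega_i$ with $\omega_i\in M_i$, then $\omega_i\in W_i\subset\UU V_i^\infty$. The retraction gives $\kappa\in\sum V_i^\infty$, and (i) finishes the proof.
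\end{proof}

\subsection{A constraint that sees the real structure}
For a smooth connected complex quasi-projective variety $X$ with a base point $o$, let $\mathfrak p^c(X,o)$ be the complex Malcev Lie algebra of the largest $c$-step nilpotent quotient of $\pi_1(X,o)$. Its abelianization is $H_1(X,\C)$. The next lemma is deduced from the work of Hain and Zucker in (B4).

\begin{lemma}\label{hodge}
There are $\R$-linear maps $\hh\colon T_oX\to\mathfrak p^c(X,o)$ that commute with morphisms of pointed varieties. The class of $\hh(v)$ in $H_1(X,\C)$ is real and independent of $c$. On an elliptic curve with holomorphic form $\omega$, and on $\C^*$, we have respectively
\begin{equation}\label{periods}
\int_{\hh(v)}\omega=\omega(v),\qquad\int_{\hh(v)}\frac{\dd t}t=2\ii\im\frac{\dd t}{t}(v).
\end{equation}
\end{lemma}

To use it, we pass from $\UU$ to a complex variety.

\begin{definition}
A \emph{real specialization} of a finite set $\FF\subset\UU$ consists of:
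\begin{itemize}
\item finitely generated $\C$-algebras $R\subset A\subset\UU$, with $\FF\subset A$, $\FF\cap k\subset R\subset k$, and $A$ smooth over $R$;
\item a $\C$-algebra homomorphism $\varepsilon\colon A[\partial_xA,\partial_yA]\to\C$ that is real on $\FF\cap\RR$ and non-zero on $\FF\setminus\{0\}$.
\end{itemize}
It determines a point $o=\varepsilon|_A$, the connected component $X$ through $o$ of the fibre of $\Spec A\to\Spec R$, and two tangent vectors $v_1=\varepsilon\circ\partial_x$ and $v_2=\varepsilon\circ\partial_y$ in $T_oX$.
\end{definition}

For any such $R$ and $A$, a suitable $\varepsilon$ exists. Indeed, $\RR$ is formally real, so by (B3) the real points are Zariski dense in $\Spec\C[\FF\cap\RR]$. By Chevalley's theorem, all points of a non-empty open subset lift to the finitely generated domain obtained from $A[\partial_xA,\partial_yA]$ by inverting $\FF\setminus\{0\}$.

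\begin{proposition}\label{obstruction}
Let $\sigma=\sum_ac_a\,\theta_a\wedge\psi_a$, where $c_a\in k$ and the $\theta_a,\psi_a$ are closed basic forms, each written as a sum of terms $f\,\dd g$. Let $\FF$ be a finite set containing all these $c_a,f,g$. Suppose that $u_1,\dots,u_d$ are real and that
\begin{equation}\label{decomposable}
\sigma\in\sum_i\Lambda^2_\UU(\UU V_i^\infty).
\end{equation}
Then $\FF$ has a real specialization for which the $\theta_a,\psi_a$ define closed forms on $X$, and
\begin{equation}\label{relation}
\sum_a\varepsilon(c_a)\left(\int_{\hh(v_1)}\theta_a\int_{\hh(v_2)}\psi_a-\int_{\hh(v_2)}\theta_a\int_{\hh(v_1)}\psi_a\right)=0.
\end{equation}
\end{proposition}

\begin{proof}
A retraction $\UU\to k$ gives $\sigma=\sum\sigma_i$ with $\sigma_i\in\Lambda_k^2V_i^\infty$. By Lemma \ref{nilpotent}(i), $\dd$ maps $V_i\cap V^{j+1}$ into $\Lambda^2_k(V_i\cap V^j)$. So there are finite-dimensional spaces $C_i\subset V_i^\infty$ with $\sigma_i\in\Lambda^2_kC_i$ and $\dd C_i\subset\Lambda^2_kC_i$. Let $C$ be spanned by the $C_i$, $\theta_a$ and $\psi_a$. The rule $\theta([\xi,\xi'])=-\dd\theta(\xi,\xi')$ makes $C^*$ and the $C_i^*$ Lie algebras, and the restrictions $C^*\to C_i^*$ are homomorphisms. Fix bases of $C$ and the $C_i$ adapted to the filtration $(V^j)$. The structure constants are then strictly triangular.

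Finitely many elements of $k$ are involved: the structure constants, the coefficients of the $\sigma_i$, and the coordinates in $C$ of the $\theta_a,\psi_a$ and of the bases of the $C_i$. K\"ahler forms commute with direct limits. Hence we can find finitely generated $\C$-algebras $R\subset k$, $A_i\subset\UU_i$ and $A\subset\UU$, with $R\subset A_i\subset A$, such that:
\begin{itemize}
\item $R$ contains these elements;
\item the bases lift to $\Omega_{A_i/R}$ and $\Omega_{A/R}$ respectively;
\item the structure equations and the linear relations hold for the lifts.
\end{itemize}
Add the coefficients of the $Z_i$, which are real, to $\FF$, and take the algebras large enough for this set. By generic smoothness we may localize the $A_i$, and then $A$, so that they are smooth over $R$. Choose $\varepsilon$. Let $Y_i$ be the component of the fibre of $\Spec A_i\to\Spec R$ to which $X$ maps.

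Applying $\varepsilon$, we obtain nilpotent complex Lie algebras with homomorphisms $\mathfrak c\to\mathfrak c_i$. We also obtain a $\mathfrak c$-valued form on $X$ satisfying the Maurer--Cartan equation, whose image in $\mathfrak c_i$ is pulled back from such a form on $Y_i$. For large $c$, its monodromy induces a homomorphism $\rho\colon\mathfrak p^c(X,o)\to\mathfrak c$. The composite map to $\mathfrak c_i$ factors through $\mathfrak p^c(Y_i)$.

Since $Z_i$ kills $A_i$, a non-trivial \emph{real} combination of $v_1$ and $v_2$ maps to zero in the tangent space of $Y_i$. By Lemma \ref{hodge}, $\rho\hh(v_1)$ and $\rho\hh(v_2)$ have linearly dependent images in $\mathfrak c_i$. So the specialization of each $\sigma_i$ vanishes on this pair, and therefore so does that of $\sigma$. Finally, if a closed form of $C$ is viewed as a functional on $\mathfrak c$, its composite with $\rho$ is its period map. This gives \eqref{relation}.
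\end{proof}

\section{Toy examples}\label{toy}

\subsection{Hypertranscendental nodes}
Let $u$ be a free $q$-tuple of complex polynomials, and let $f$ be a hypertranscendental germ at $u(\pp)$. Complete $u$ with coordinates to a free $n$-tuple, and let $\partial/\partial u_j\in\TT$ be the dual vector fields. The elements $f^{(\alpha)}(u)$ are algebraically independent over $\C(\mathbf x)$, so their images under $\dd'$ are linearly independent. Thus $D\,\dd'f(u)\cong D/\sum_{j>q}D\,\partial/\partial u_j$, and
\begin{equation}\label{char}
\Ch(D\,\dd'f(u))=\operatorname{Span}_\UU(\nabla u_1,\dots,\nabla u_q).
\end{equation}

\begin{proof}[Proof of Theorem \ref{doubling}]
The identity $2\re f=f(z)+\bar f(\bar z)$ gives the complex superposition. Suppose that $\re f$ is a real superposition of arity $2q-1$. We have $\dd'f(z)=2\,\dd'\re f-\dd'\bar f(\bar z)$. By \eqref{char} and Proposition \ref{linear}, the span of the $\nabla z_j$ lies in the union of the span of the $\nabla\bar z_j$ and finitely many real hyperplanes. So it lies in one real hyperplane. That hyperplane also contains the $\nabla\bar z_j$, and hence all of $\UU^{2q}$, which is absurd.
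\end{proof}

The functions $\Gamma$ and $\zeta$ are hypertranscendental \cite{Hol,Ost}. This proves the first two cases of Theorem \ref{harmonic}.

\begin{example}\label{ex:tree}
Consider the binary tree that computes
$$F(x,y,z)=g\big(f_1(h_1(x,y),z),\,f_2(h_2(x,y),z)\big),$$
where $x,y,z$ are real inputs. Let $\Psi$ be any polynomial in the partial derivatives of $F$ that is non-zero for some function of this form. We claim that there is a real analytic germ at $0$ which satisfies $\Psi\ne0$ and every algebraic PDE constraint of the tree, but is not a real superposition of arity two. So inequalities cannot be dropped from the characterization conjectured in \cite{FKF}, even for nodes of lower arity.

Normalize all nodes to vanish at the origin. Then $\Psi(F)(0)$ is a non-zero polynomial in finitely many Taylor coefficients of the nodes. Allow complex nodes, subject to $f_2=\bar f_1$, $h_2=\bar h_1$ and $g(a,\bar a)\in\R$. These conditions make $F$ real. They define a real form of the space of complex coefficients, which is Zariski dense. So we can choose polynomial nodes of this kind such that, at the origin, $\Psi\neq0$, $\partial_1g\ne0$, and $\nabla h_1,\nabla h_2$ are independent. Replace $f_1$ by a hypertranscendental germ with the same Taylor polynomial of high order, and $f_2$ by its conjugate. Such a germ is obtained by adding a polynomial to a translate of the function in \cite{Ost}.

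The PDE constraints are polynomial identities in the derivatives of the nodes, so they also hold for complex nodes. On the other hand,
$$\dd'F=(\partial_1g)\,\dd'f_1(h_1,z)+(\partial_2g)\,\dd'f_2(h_2,z).$$
If $F$ were a real superposition of arity two, the previous proof would show that the plane spanned by $\nabla h_1,\nabla z$ is real or equal to its conjugate. Both are excluded by the choice of $h_1$.
\end{example}

\subsection{The error function and the dilogarithm}
These functions satisfy algebraic differential equations, so characteristic varieties say nothing about them. The next two examples complete the proof of Theorem \ref{harmonic}. We are in the setting without a parameter, and $z=x+\ii y$.

\begin{example}
Let $t=e^{-z^2}$ and let $f=\frac{\sqrt\pi}2\operatorname{erf}z$ be its primitive. Suppose that $\re f$ is a real superposition of arity one. Add $z$ and $\bar z$ to the real functions $u_i$ given by Proposition \ref{linear}, and take $V_0=0$ in Lemma \ref{nilpotent}(ii). The module $W_i$ attached to $z$ contains $\dd'f$, and hence $\dd't$. So it contains
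$$\theta_1=\dd t/t+2z\,\dd z,\qquad\theta_2=\dd f-t\,\dd z-f\theta_1.$$
We have $\dd\theta_1=0$ and $\dd\theta_2=\theta_1\wedge\theta_2$. Both forms are therefore basic, and by the lemma they are nilpotent. Since $f$ is not elementary (Liouville), $t$ and $f$ are algebraically independent over $\C(x,y)$, so $\theta_1\wedge\theta_2\ne0$. Then $\theta_2\in V^{j+1}$ implies $\theta_2\in V^j$ for every $j$, which is a contradiction.
\end{example}

\begin{example}
Let $a=\log z$, $b=\log(1-z)$ and $f=\Li_2(z)$. Being a superposition is an open condition on the point, so we may assume $z\neq0,1$ at $\pp$. The forms
$$\theta=\dd a-\frac{\dd z}z,\qquad\psi=\dd b-\frac{\dd(1-z)}{1-z},\qquad\kappa=\dd f+b\,\frac{\dd z}z+a\psi=\dd'f+a\,\dd'b$$
lie in $M$ and satisfy $\dd\theta=\dd\psi=0$ and $\dd\kappa=\theta\wedge\psi$. So they are nilpotent. Let $\bar\theta,\bar\psi,\bar\kappa$ be built in the same way from the conjugate functions.

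The real and imaginary parts of $b$ are real superpositions of arity one. If $\re f$ is one too, then $\kappa+\bar\kappa\in\sum M_i$ for some real $u_i$. By Lemma \ref{nilpotent}(iii), Proposition \ref{obstruction} applies to $\sigma=\theta\wedge\psi+\bar\theta\wedge\bar\psi$. Include $x$ and $y$ in $\FF$, so that $z_0=\varepsilon(z)$ is not real and $\varepsilon(\bar z)=\bar z_0$. The functions $z$, $1-z$, $\bar z$ and $1-\bar z$ map $X$ to $\C^*$. By \eqref{periods}, the left side of \eqref{relation} is $-8$ times the Jacobian of $(\arg z,\arg(1-z))$ at $z_0$. It thus equals
$$\frac{-8\im z_0}{|z_0|^2\,|1-z_0|^2}\ne0,$$
a contradiction. For $\im\Li_2$ one would use $\kappa-\bar\kappa$. The two contributions then cancel, in agreement with \eqref{kummer}.
\end{example}

\section{Elliptic integrals of the third kind}\label{elliptic}

\subsection{The superpositions that exist}
If $\Delta\neq0$, the equation $\nu=m\sn^2w$ has a local holomorphic solution $w(\nu,m)$. Moreover $\Theta(u\pm w)\ne0$, because $1-\nu\sin^2\varphi\neq0$. So \eqref{jacobi} proves part (c) of Theorem \ref{main}.

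If $0<\nu<m$, then $w$ can be taken real and all functions in \eqref{jacobi} are real. The other hyperbolic range, $\nu>1$, reduces to this one by the classical identity
$$\Pi(\varphi,\nu,m)+\Pi(\varphi,m/\nu,m)=u+\frac1\varrho\operatorname{artanh}\frac{\varrho\tan\varphi}{\sqrt{1-m\sin^2\varphi}},\qquad\varrho^2=(\nu-1)\Big(1-\frac m\nu\Big),$$
which is checked by differentiating in $\varphi$. This proves the ``if'' parts of (a) and (b).

The function $\Delta$ changes sign in $\nu$ at each of its zeros, and being a superposition is an open condition. For the ``only if'' parts we may therefore assume that $\Delta(\pp)<0$.

\subsection{The circular case with fixed modulus}\label{fixed}
The computations here are valid in both settings of \S\ref{planar}, so $m$ is either a real constant or the third coordinate. Use the coordinates $x=\sin^2\varphi$ and $y=1/\nu$. These univariate changes do not affect the question. Put $P(t)=t(1-t)(1-mt)$. Then $P(x)>0$ and $P(y)=\Delta/\nu^4<0$. Let $r=\sqrt{P(x)}$ and $s=\ii\sqrt{-P(y)}$. For $j=0,1$ define
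$$a_j=\int_0^x\frac{t^j\,\dd t}{\sqrt{P(t)}},\qquad b_j=\int_{y_*}^y\frac{t^j\,\dd t}{\ii\sqrt{-P(t)}},\qquad T=s\int_0^x\frac{\dd t}{(y-t)\sqrt{P(t)}}=\frac{2s}y\,\Pi.$$
Here $y_*=0$ if $y<0$, and $y_*=1$ if $1<y<1/m$. Since $P$ is a cubic with leading coefficient $m$, we have the classical identity
\begin{equation}\label{interchange}
\partial_y\frac s{(y-x)r}-\partial_x\frac r{(x-y)s}=\frac1{rs}\left(\frac{P'(x)+P'(y)}{2(y-x)}-\frac{P(y)-P(x)}{(y-x)^2}\right)=\frac{m(y-x)}{2rs}.
\end{equation}
Integrating it from $0$ to $x$ gives the second of the formulas
$$\partial_xT=\frac s{(y-x)r},\qquad\partial_yT=\frac r{(x-y)s}+\frac m2\cdot\frac{ya_0-a_1}s.$$
Define elements of $N$ by
$$\theta_j=\dd'a_j,\qquad\psi_j=\dd'b_j,\qquad\kappa=\dd'T-\frac m2(b_1\theta_0-b_0\theta_1).$$
We use the same letters for their images in $M$. There $\theta_j=\dd a_j-\alpha_j$ and $\psi_j=\dd b_j-\beta_j$, where $\alpha_j=x^j\dd x/r$ and $\beta_j=y^j\dd y/s$. These forms are closed. By \eqref{interchange},
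$$\dd(\dd'T)=\frac m2\big(\alpha_0\wedge\beta_1-\alpha_1\wedge\beta_0-\dd a_0\wedge\beta_1+\dd a_1\wedge\beta_0\big)=-\frac m2\big(\theta_0\wedge\beta_1-\theta_1\wedge\beta_0\big).$$
Consequently
\begin{equation}\label{heisenberg}
\dd\kappa=\frac m2\,(\theta_0\wedge\psi_1-\theta_1\wedge\psi_0),
\end{equation}
and all five forms are nilpotent.

\begin{lemma}\label{circular}
If $u_1,\dots,u_d$ are real, then $\dd\kappa\notin\sum_i\Lambda^2_\UU(\UU V_i^\infty)$.
\end{lemma}

\begin{proof}
Suppose otherwise, and apply Proposition \ref{obstruction} to \eqref{heisenberg}, with $x$, $y$, $m$, $1-m$, $r$ and $s/\ii$ included in $\FF$. Since $\varepsilon(m)\ne0,1$, the equation $w^2=t(1-t)(1-\varepsilon(m)t)$ defines an elliptic curve $E$. The form $\omega_0=\dd t/w$ is holomorphic, $\omega_1=t\,\dd t/w$ is of the second kind, and their classes are a basis of $H^1(E,\C)$.

The pairs $(x,r)$ and $(y,s)$ define morphisms $\pi,\pi'\colon X\to E$. The forms $\theta_j$ and $\psi_j$ are cohomologous on $X$ to $-\pi^*\omega_j$ and $-\pi'^*\omega_j$. We have $\pi_*v_2=0$ and $\pi'_*v_1=0$. Put $\gamma_1=\hh(\pi_*v_1)$ and $\gamma_2=\hh(\pi'_*v_2)$ in $H_1(E,\R)$. Then \eqref{relation} becomes
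$$\int_{\gamma_1}\omega_0\int_{\gamma_2}\omega_1-\int_{\gamma_1}\omega_1\int_{\gamma_2}\omega_0=0,$$
so the real classes $\gamma_1$ and $\gamma_2$ are linearly dependent over $\R$. But by \eqref{periods}, their $\omega_0$-periods are $1/\varepsilon(r)$ and $1/\varepsilon(s)$. The first is real and the second is purely imaginary, and neither is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Suppose that $\Pi$ is a real superposition of arity one. Then so are $T/\ii$, $a_j$ and $b_j/\ii$. By Proposition \ref{linear}, $\kappa\in\sum M_i$ for some real $u_i$. Lemma \ref{nilpotent}(iii) now contradicts Lemma \ref{circular}.
\end{proof}

\subsection{The circular case with variable modulus}
Part (a) does not follow by freezing $m$, since a bivariate node can then be an arbitrary function of $x$ and $y$. We remove such nodes with the help of the differential Galois group of the periods.

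We work in the setting with one parameter. The ideal $\rr=N_\mu^\perp$ consists of the elements of $\g$ that kill $k$, and $\rr=\Hom_D(M,\UU)$. Two more lemmas are proved in Appendix \ref{proofs}.

\begin{lemma}\label{gaussmanin}
Every nilpotent form generates a $D$-submodule of $M$ of finite dimension over $\UU$.
\end{lemma}

\begin{lemma}\label{bilinear}
Let $I$ be a set, and let $B\colon\C^I\times\C^I\to\UU$ be alternating and $\C$-bilinear. Suppose that for each $\xi'$ the map $B(\cdot,\xi')$ depends on finitely many coordinates. Then $B$ depends on finitely many coordinates of its two arguments.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Suppose that $\Pi$ is a real superposition of arity two. Then so are $T/\ii$, $a_j$ and $b_j/\ii$. Hence $\kappa$ lies in a finite sum of modules $N_w$, for real free pairs $w$. These are of two types.
\begin{itemize}
\item If $m\in\UU_w$, then $N_w=N_{(\mu,u)}$, where $u$ is one of the entries of $w$. List these modules without repetition as $N_i=N_{(\mu,u_i)}$, $1\le i\le d$.
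\item Otherwise $(\mu,w)$ is free, and $N_w\cap N_\mu=0$ by Lemma \ref{foliation}(iii). List these modules as $N'_1,\dots,N'_l$, repeating one if necessary so that $l$ is even.
\end{itemize}
Thus, in $N$,
\begin{equation}\label{split}
\kappa=\sum_{i=1}^d\kappa_i+\sum_{j=1}^l\kappa'_j,\qquad\kappa_i\in N_i,\quad\kappa_j'\in N'_j.
\end{equation}

\emph{Step 1: an operator that removes the second type.} We have
$$\partial_m\frac{t^j}{\sqrt P}=\frac{t^{j+1}}{2(1-mt)\sqrt P},\qquad\partial_t\frac{\sqrt P}{1-mt}=\frac{1-2t+mt^2}{2(1-mt)\sqrt P}.$$
For $j=0,1$, subtracting a suitable $\C(m)$-multiple of the second expression from the first leaves a combination of $1/\sqrt P$ and $t/\sqrt P$. Also, $\sqrt P/(1-mt)$ vanishes at $t=0,1$. So there is a $2\times2$ matrix $Q$ over $\C(m)$ such that $\partial_ma-Qa$ and $\partial_mb-Qb$ are algebraic over $\C(x,y,m)$, where $a=(a_0,a_1)^{\rm T}$ and $b=(b_0,b_1)^{\rm T}$.

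Let $\mathrm{Sol}\subset k^2$ be the complex vector space of solutions of $\partial_mv=Qv$. It has dimension two by Lemma \ref{duality}(ii). The derivatives of $a$ and $b$ in $x$ and $y$ are algebraic too, so
\begin{equation}\label{sol}
\delta a,\ \delta b\in\mathrm{Sol}\qquad\text{for all }\delta\in\g.
\end{equation}

The system $\partial_mv=Qv$ is the Picard--Fuchs system of the Legendre family. Its monodromy group has finite index in $\mathrm{SL}_2(\mathbb Z)$, so its differential Galois group contains $\mathrm{SL}_2(\C)$. The entries of $\mathrm{Sol}$ generate a Picard--Vessiot extension $L\subset k$ of $\C(m)$. The Lie algebra of the Galois group acts on $L$ by $\C(m)$-derivations that commute with $\partial_m$ \cite[Chapter 1]{PS}. Choose such a derivation $\eta$ with eigenvalues $\pm1$ on $\mathrm{Sol}$.

Since $x$ and $y$ are algebraically independent over $k$, the rule $\dd'v\mapsto\eta v$ defines a $D$-linear map on $\UU\,\dd'L\subset N_\mu$. This module meets $N'_j$ trivially. By Lemma \ref{duality}(i), there is $e_j\in N_j'^\perp$ with $e_j|_L=\eta$. Put
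$$J=\operatorname{ad}e_1\circ\dots\circ\operatorname{ad}e_l.$$
The operator $J$ preserves every ideal of $\g$. Each $N_j'^\perp$ is an ideal containing $e_j$, so $J\g\subset N_j'^\perp$ for all $j$. For $\delta\in\rr$, \eqref{sol} gives
$$[e_j,\delta]a=e_j(\delta a)-\delta(e_ja)=\eta(\delta a),$$
and likewise for $b$. As $l$ is even, it follows that
\begin{equation}\label{fixes}
(J\delta)a=\delta a,\qquad(J\delta)b=\delta b\qquad(\delta\in\rr).
\end{equation}

\emph{Step 2: a decomposition of $\dd\kappa$.} Define alternating $\C$-bilinear maps on $\rr$ by
$$B_i(\delta,\delta')=\kappa_i([J\delta,J\delta']).$$
Since $\kappa$ is basic, its values on $\rr$ lie in $k$ and are killed by $\rr$. Hence $\kappa([\xi,\xi'])=-\dd\kappa(\xi,\xi')$ for $\xi,\xi'\in\rr$. The forms $\kappa_j'$ vanish on $[J\delta,J\delta']$. So \eqref{split}, \eqref{heisenberg} and \eqref{fixes} give
\begin{equation}\label{sum}
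\sum_iB_i(\delta,\delta')=-\dd\kappa(J\delta,J\delta')=-\dd\kappa(\delta,\delta').
\end{equation}

Let $V_0$ be spanned by $\theta_0,\theta_1,\psi_0,\psi_1$, and define $W_i$ as in Lemma \ref{nilpotent}(ii). By Step 1, $\UU V_0$ is stable under $\partial_m$, so it is a $D$-submodule of $M$. Hence so is $W_i$.

We claim that $B_i(\delta,\cdot)=0$ for $\delta\in W_i^\perp$. By Lemma \ref{duality}(i), $\delta=\delta_1+\delta_2$ in $\rr$, where $\delta_1$ kills $M_i$ and $\delta_2$ kills $V_0$ and all $M_j$ with $j\ne i$. Since $M_i^\perp=N_i^\perp$ is an ideal of $\g$, we have $B_i(\delta_1,\cdot)=0$. For the same reason $B_j(\delta_2,\cdot)=0$ for $j\ne i$. Also $\dd\kappa(\delta_2,\cdot)=0$ by \eqref{heisenberg}. Now \eqref{sum} gives $B_i(\delta_2,\cdot)=0$, which proves the claim.

\emph{Step 3: each $B_i$ is a $2$-form.} By Lemmas \ref{nilpotent}(ii), \ref{gaussmanin} and \ref{duality}(ii), $W_i$ has a $\UU$-basis $(\chi_\lambda)_{\lambda\in I}$ killed by all three derivations. By Lemma \ref{duality}(i), the map $\delta\mapsto(\chi_\lambda(\delta))_\lambda$ identifies $\rr/W_i^\perp$ with $\C^I$. By Step 2, $B_i$ is a bilinear map on $\C^I$.

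Fix $\delta'$, and write $\kappa_i$ as a finite sum of terms $c\,\dd'v$. Expanding the commutators shows that $B_i(\delta,\delta')=0$ whenever $\delta$ kills a certain finite subset of $\UU$. Let $S\subset M$ be the $D$-submodule generated by the image of this subset under $\dd'$. Since $D$ is Noetherian, $S\cap W_i$ lies in the span of finitely many $\chi_\lambda$. If $\delta$ kills these, then $\delta\in S^\perp+W_i^\perp$, and so $B_i(\delta,\delta')=0$.

Thus Lemma \ref{bilinear} applies. It shows that $B_i$ is evaluation of some $\sigma_i\in\Lambda^2_\UU W_i$.

\emph{Step 4: conclusion.} By \eqref{sum}, the form $\dd\kappa+\sum\sigma_i\in\Lambda^2_\UU M$ vanishes on $\rr\times\rr$. By Lemma \ref{duality}(i), $\rr$ spans the $\UU$-dual of every finite-dimensional subspace of $M$. So $\dd\kappa=-\sum\sigma_i$. Since $W_i\subset\UU V_i^\infty$, this contradicts Lemma \ref{circular}.
\end{proof}

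\section{Conclusion}\label{conclusion}
The PDE constraints of a network remain valid when its nodes are made complex. We have seen that the difference between real and complex nodes cannot be made up by adding depth or width, and that it already shows in classical special functions. For Legendre's integral, one polynomial inequality decides between a small real network and no real network at all. The obstructions use only Taylor series, so they also exclude nodes given by divergent real power series. They concern exact representation and give no bounds for approximation.

\section{Future directions}\label{future}
\begin{enumerate}
\item \emph{For which holomorphic $f$ is $\re f$ a real superposition of arity one?} Lemma \ref{nilpotent} and Proposition \ref{obstruction} give necessary conditions. In view of \eqref{kummer}, a full answer should involve the functional equations of the higher polylogarithms.
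\item \emph{Which other special functions are detected by the method?} Proposition \ref{obstruction} uses only products of two closed forms, while Lemma \ref{hodge} is available for nilpotent Lie algebras of any step. Abelian integrals of the third kind in higher genus are a natural next case.
\end{enumerate}

\appendix

\section{Technical proofs}\label{proofs}

\begin{proof}[Proof of Lemma \ref{duality}]
(i) Let $I\subset D$ be a left ideal with generators $P_1,\dots,P_s$, and let $\lambda\colon I\to\UU$ be $D$-linear. The module $S=(\UU\oplus D)/\{(\lambda(P),-P):P\in I\}$ contains $\UU$. In its symmetric algebra over $\UU$, identify the element $(1,0)$ with $1$. The result is a polynomial ring over $\UU$ with commuting derivations, in which $v=(0,1)$ solves the equations $P_jv=\lambda(P_j)$. By (B1) they have a solution in $\UU$. So $\UU$ is injective by Baer's criterion.

If $I\ne D$, the symmetric algebra of $D/I$ shows in the same way that $Iv=0$ has a non-zero solution in $\UU$. Thus every non-zero cyclic module maps non-trivially to $\UU$. With injectivity, this gives the separation of elements.

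If $\delta$ kills $S\cap S'$, there is a map on $S+S'$ equal to $0$ on $S$ and to $\delta$ on $S'$. Extend it to a map $\delta_1$. Then $\delta_1\in S^\perp$ and $\delta-\delta_1\in S'^\perp$.

(ii) The ring $D$ is free as a right $D'$-module, with $1$ in a basis. So the given module $S$ embeds in $D\otimes_{D'}S$. By (i), the $D'$-linear maps $S\to\UU$ span the dual of $S$. Choose a basis among them. The dual basis of $S$ is killed by the derivations in $D'$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{foliation}]
Complete $u$ to a free tuple $(u_1,\dots,u_n)$. The dual vector fields $\partial/\partial u_j\in\TT$ commute, and $\UU_u$ is the common kernel of those with $j>q$.

(i) The space $N_u$ is spanned by the forms $\dd_uv=\dd v-\sum_{j\le q}(\partial v/\partial u_j)\,\dd u_j$ with $v\in\UU_u$. The Lie derivative along $\partial/\partial u_j$ sends $\dd_uv$ to $\dd_u(\partial v/\partial u_j)$, which is zero for $j>q$.

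(ii) The space $\TT$ is an ideal in the Lie algebra $\g+\TT$. For $\delta\in\g$, let $\delta^u$ be the unique element of $\delta+\TT$ that kills $u_1,\dots,u_n$. By uniqueness, $[\delta,\delta']^u=[\delta^u,\delta'^u]$. The commutator $[\delta^u,\partial/\partial u_j]$ lies in $\TT$ and kills $u_1,\dots,u_n$, so it vanishes. Hence $\delta^u$ preserves $\UU_u$. Since $(\dd_uv)(\delta)=\delta^uv$, the space $N_u^\perp$ is the kernel of the Lie homomorphism $\delta\mapsto\delta^u|_{\UU_u}$.

(iii) Complete $(\mu,u,w)$ to a free $n$-tuple. The vector fields dual to the entries of $u$ kill $\UU_{(\mu,w)}$. They preserve $\UU_{(\mu,u)}$, where their field of constants is $\UU_\mu$. By (B1), the two fields are linearly disjoint over $\UU_\mu$. So their transcendence bases over $\UU_\mu$ are jointly algebraically independent. It follows that the spans of their differentials meet in $\UU\,\dd\UU_\mu$. Intersect with $N$.
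\end{proof}

\begin{proof}[Proof of Lemma \ref{gaussmanin}]
Since $\partial_m$ preserves $k$, it acts on the forms over $k$. This action commutes with $\dd$ and preserves each $V^j$. It suffices to show that each $\theta\in V^j$ is killed by a non-zero element of $k[\partial_m]$.

The map $V^1\to H^1_{\rm dR}(\UU/k)$ is injective, because $\dd f\in M$ forces $f\in k$. A form $\theta\in V^1$ comes from a closed form on a smooth finitely generated $k$-algebra $A\subset\UU$. By smoothness, $\partial_m|_k$ extends to a derivation $\tilde\partial$ of $A$. The difference $\partial_m-\tilde\partial\colon A\to\UU$ is a $k$-derivation. By Cartan's formula, the two derivations therefore induce the same map $H^1_{\rm dR}(A/k)\to H^1_{\rm dR}(\UU/k)$. So the natural image of $H^1_{\rm dR}(A/k)$ is stable under $\partial_m$. It is finite-dimensional by (B3), which settles the case $j=1$.

Let $\theta\in V^{j+1}$. By induction, $\dd\theta$ lies in the exterior square of a finite-dimensional $\partial_m$-stable subspace of $V^j$. Hence some non-zero operator in $k[\partial_m]$ maps $\theta$ into $V^1$. Now apply the case $j=1$.
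\end{proof}

\begin{proof}[Proof of Lemma \ref{bilinear}]
Let $\epsilon_\lambda\in\C^I$ be the unit vectors, and put $b_{\lambda\lambda'}=B(\epsilon_\lambda,\epsilon_{\lambda'})$. Each row and each column of this matrix has finitely many non-zero entries. Applying the hypothesis to each argument in turn gives $B(\xi,\xi')=\sum_\lambda\xi_\lambda\sum_{\lambda'}b_{\lambda\lambda'}\xi'_{\lambda'}$. So it suffices to show that only finitely many entries are non-zero.

Otherwise we can choose inductively an infinite sequence of pairs $(\lambda_p,\lambda'_p)$ such that $b_{\lambda_p\lambda'_q}\ne0$ exactly when $p=q$. Let $\xi'$ be the indicator function of $\{\lambda'_1,\lambda'_2,\dots\}$. Then $B(\epsilon_{\lambda_p},\xi')\ne0$ for all $p$, contrary to the hypothesis.
\end{proof}

\section{Background from differential algebra and Hodge theory}\label{background}

\subsection*{(B1) Differential fields}
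Let $K$ be a field of characteristic zero with finitely many commuting derivations and an algebraically closed field of constants. A differential closure of $K$ has the same constants. Every finite system of differential polynomial equations and inequations over the closure that is solvable in an extension is solvable in the closure itself \cite{Kol74}. We also use that any differential field and the constants of an extension are linearly disjoint over the constants of the smaller field \cite[Chapter II, \S1]{Kol73}.

\subsection*{(B2) Characteristic varieties}
The ring $D$ is Noetherian, and its associated graded ring for the order filtration is $\UU[\xi_1,\dots,\xi_n]$. For a finitely generated $D$-module $S$, the variety $\Ch(S)\subset\UU^n$ is the support of the graded module of a good filtration. It has the following properties \cite{Bjo}, which also hold over the rings $D'$.
\begin{itemize}
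\item $\Ch(S)=\Ch(S')\cup\Ch(S/S')$ for a submodule $S'$.
\item $\Ch(D/I)$ is the zero set of the principal symbols of the elements of $I$.
\item $S$ is finite-dimensional over $\UU$ if and only if $\Ch(S)\subset\{0\}$.
\end{itemize}

\subsection*{(B3) Algebraic geometry}
If a finitely generated $\R$-domain has a formally real fraction field, then its real points are Zariski dense. This is the Artin--Lang theorem \cite[Chapter 4]{BCR}. The algebraic de Rham cohomology of a smooth variety over a field of characteristic zero is finite-dimensional \cite{Har}.

\subsection*{(B4) Higher Albanese maps}
The Lie algebra $\mathfrak p=\mathfrak p^c(X,o)$ carries a mixed Hodge structure that is functorial for pointed morphisms \cite{Hain}. Let $G=\exp\mathfrak p$, and let $G_{\mathbb Z}$ be the image of $\pi_1(X,o)$ in it. Hain and Zucker \cite[\S5]{HZ} construct a holomorphic map
$$\mathrm{alb}^c\colon X\to G_{\mathbb Z}\backslash G/\exp(F^0\mathfrak p)$$
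that sends $o$ to the identity coset. These maps are natural in $(X,o)$ and compatible as $c$ varies, and $\mathrm{alb}^1$ is the usual Albanese map to a semi-abelian variety. Every mixed Hodge structure also has Deligne's functorial splitting $\bigoplus I^{p,q}$, in which $F^0=\bigoplus_{p\ge0}I^{p,q}$. See \cite[\S\S2,4]{Rog} for a recent account of these facts.

\begin{proof}[Proof of Lemma \ref{hodge}]
The differential of $\mathrm{alb}^c$ at $o$ gives a natural linear map
$$\hh_0\colon T_oX\to\mathfrak p/F^0\mathfrak p\cong\bigoplus_{p<0}I^{p,q}\subset\mathfrak p.$$
Put $\hh(v)=\hh_0(v)+\overline{\hh_0(v)}$, where the bar refers to the real Malcev Lie algebra. This map is natural, $\R$-linear, real-valued and compatible as $c$ varies.

In both cases of \eqref{periods}, the period of the given form over $\hh_0(v)$ is its value on $v$. On an elliptic curve, $\overline{\hh_0(v)}$ lies in $F^0$, on which $\omega$ vanishes. On $\C^*$, real classes have purely imaginary periods, so the period over $\overline{\hh_0(v)}$ is minus the conjugate of the period over $\hh_0(v)$. This gives \eqref{periods}.
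\end{proof}

\end{document}
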